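# Parameterized Approximation Schemes for Fair k-Means with Arbitrarily Many Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^d$ divided into $\ell$ groups, fair $k$-means with outliers asks for $k$ clusters of minimum cost. Each cluster must represent every group within prescribed proportions, and each group has its own outlier budget. For $m$ outliers in total, the running time of the best known $(1+\varepsilon)$-approximation algorithm contains the factor $m^{O(k/\varepsilon)}$. We give a deterministic $(1+\varepsilon)$-approximation algorithm that violates no constraint and runs in $f(k,\ell,\varepsilon)\,m^{O(\min\{k,\ell\}+1/\varepsilon)}L^{O(1)}$ time, where $L$ is the input size. For fixed $\ell$ and $\varepsilon$, it is therefore fixed-parameter tractable in $k$ alone, in every dimension and for every number of outliers. It handles arbitrary linear constraints on the composition of a cluster.

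Under Gap-ETH, neither term of the exponent can be improved asymptotically, and the exponent $\Omega(k/\varepsilon)$ is necessary if $f$ may not depend on $\ell$. The same hypothesis excludes an $f(k,\varepsilon)(ndm)^{O(1)}$-time scheme for the unconstrained problem, which answers a question of Zhang, Huang, and Feng.

**Keywords and phrases** Approximation algorithms, parameterized complexity, fair clustering, outliers

## 1 Introduction

The Euclidean $k$-means problem asks for $k$ centers minimizing the total squared distance from the input points to their centers. Since a few distant points can dominate this sum, one often allows $m$ points to be discarded, which gives $k$-means with outliers ($k$-MeansOut). When the points describe people, two more requirements arise. Each cluster should be representative of the population, and the discarded points should not come mostly from one group. We study the following formulation.

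▶ **Definition 1** (profile-constrained $k$-MeansOut). *An instance consists of a multiset $\mathcal P$ of $n$ points in $\mathbb Q^d$ partitioned into groups $\mathcal P^1,\dots,\mathcal P^\ell$, a positive integer $k$, budgets $m_1,\dots,m_\ell\in\mathbb N$, and a rational polyhedron $\mathcal H\subseteq\mathbb R^\ell$. The* profile *of $\mathcal Q\subseteq\mathcal P$ is $h(\mathcal Q)=(|\mathcal Q\cap\mathcal P^i|)_{i=1}^\ell$. A feasible solution has at most $k$ disjoint clusters $\mathcal Q_j$ with centers $c_j\in\mathbb R^d$, such that every $h(\mathcal Q_j)$ lies in $\mathcal H$ and at most $m_i$ points of each $\mathcal P^i$ are unclustered. The objective is to minimize $\sum_j\sum_{p\in\mathcal Q_j}\|p-c_j\|^2$.*

We write $m=\max\{1,\sum_i m_i\}$ and let $L$ be the bit-size of the instance. The constraints $\alpha_i\|h\|_1\le h_i\le\beta_i\|h\|_1$ give *fair $k$-MeansOut*, as defined by Dabas, Gupta, and Inamdar [8]. Capacities and lower bounds can be added to $\mathcal H$. The unconstrained problem has $\ell=1$ and $\mathcal H=\mathbb R$.

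Without outliers, constrained $k$-means has approximation schemes whose polynomial factor has absolute degree [10, 5, 7]. For fairness, Bandyapadhyay, Fomin, and Simonov [5] achieve $f(k,\ell,\varepsilon)L^{O(1)}$ time. Reductions to the outlier-free case are known without constraints [6, 1] and with them [8, 18], but they take time exponential in $m$. Dabas, Khuller, and Rivkin [9] handle per-group budgets for $k$-median by allowing them to be violated.

The closest work is that of Zhang, Huang, and Feng [26], who removed $m$ from the exponent. Their scheme for fair $k$-MeansOut takes $((k+m)/\varepsilon)^{O(k/\varepsilon)}(k\ell)^{O(k\ell)}L^{O(1)}$ time. In their motivating case, where a constant fraction of the points are outliers, this is $n^{O(k/\varepsilon)}$. They asked whether time $f(k,\varepsilon)(ndm)^{O(1)}$ is possible for the unconstrained problem. More generally, one would like to know which parameters must appear in the exponent of $m$, and what fairness contributes to it.

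■ **Table 1** $(1+\varepsilon)$-approximation algorithms for fair $k$-MeansOut. Factors of the form $f(k,\ell,\varepsilon)L^{O(1)}$ are omitted.

| Dependence on $m$ | Reference |
|---|---|
| requires $m=0$ | [5] |
| exponential | [8, 18] |
| $m^{O(k/\varepsilon)}$ | [26] |
| $m^{O(\min\{k,\ell\}+1/\varepsilon)}$ | Theorem 2 |

### 1.1 Our Results

▶ **Theorem 2.** *For every $\varepsilon\in(0,1)$, profile-constrained $k$-MeansOut has a deterministic $(1+\varepsilon)$-approximation algorithm with running time*
$$f(k,\ell,\varepsilon)\left(m^{\min\{k,\,3\ell+6\}}+m^{O(1/\varepsilon)}\right)L^{O(1)}$$
*for a computable function $f$.*

The product $k/\varepsilon$ thus becomes a sum, and $k$ leaves the exponent when the number of groups is fixed. The gain is for large $m$, since our $f$ is larger than that of [26]. It is $2^{(k\ell/\varepsilon)^{O(1)}}$ for the bound with $m^k$, and doubly exponential for the bound with $m^{3\ell+6}$.

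Our lower bounds assume the randomized forms of the Exponential Time Hypothesis (ETH) and Gap-ETH.

▶ **Theorem 3.** *Assume ETH in (i) and Gap-ETH in (ii)–(iv). There is a constant $c>0$ such that, for any fixed parameter values with $\varepsilon<c$ that make the stated exponent at least $1$, fair $k$-MeansOut has no*

*(i) algorithm of finite approximation ratio running in $O(L^{c\min\{k,\ell\}})$ time, even for $d=1$;*

*(ii) $(1+\varepsilon)$-approximation running in $O(L^{c/\varepsilon})$ time, even for $k=1$ and $\ell\le1/\varepsilon$;*

*(iii) $(1+\varepsilon)$-approximation running in $O(L^{ck/\varepsilon})$ time, when $\ell$ is part of the input;*

*(iv) $(1+\varepsilon)$-approximation running in $O(L^{c/\sqrt\varepsilon})$ time, even for the unconstrained problem with $k=1$.*

Parts (i) and (ii) show that neither term of $\min\{k,\ell\}+1/\varepsilon$ can be replaced by an asymptotically smaller one. Part (iii) shows that the improvement over [26] requires $f$ to depend on $\ell$. Part (iv) answers the question of [26] negatively.

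### 1.2 Our Techniques

The algorithm of [26] lists center sets so that any fixed clustering is likely to have good centers in the list. Such a list has size $m^{\Omega(k)}$, because the inliers could be any $k$ out of $k+m$ points. A faster algorithm must be allowed to move the clusters to other points.

With several groups this is delicate. A cluster may be large in one group and tiny in another, so the clusters cannot be processed in order of size. Moreover, replacing a single missing point can be arbitrarily expensive, so the profiles cannot simply be rounded. Recording all $k\ell$ counts exactly is too slow.

We show that, for clusters whose centers are separated from the remaining centers, only the *sum* of their profiles has to be recorded exactly. Among all ways of realizing a given sum in a given region, a bounded number suffice, whatever the rest of the solution is (Lemma 8). Applied to single clusters, the same procedure gives $f(k,\ell,\varepsilon)\,m\log n$ candidate centers, and hence the bound $m^k$. Applied while repeatedly merging the closest sets of clusters, it gives the bound $m^{O(\ell)}$.

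Pruning a dynamic program in this way is an approximate, geometric version of representative families [13]. The idea of growing a set of points and guessing how the optimum behaves on it is related to the coverage algorithm of Badanidiyuru, Kleinberg, and Lee [4]. Our candidate centers play the role of Matoušek's centroid sets [23], and our use of principal components follows [12].

## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$, and let $B(a,r)$ be the closed ball of radius $r$ around $a$. For a multiset $\mathcal Q$, let $c(\mathcal Q)$ be its centroid, $\Delta(\mathcal Q,x)=\sum_{p\in\mathcal Q}\|p-x\|^2$, and $\Delta(\mathcal Q)=\Delta(\mathcal Q,c(\mathcal Q))$.

▶ **Lemma 4** (see [16]). *We have $\Delta(\mathcal Q,x)=\Delta(\mathcal Q)+|\mathcal Q|\,\|x-c(\mathcal Q)\|^2$. The mean of $t$ independent uniform samples from $\mathcal Q$ has expected squared distance $\Delta(\mathcal Q)/(t|\mathcal Q|)$ from $c(\mathcal Q)$.*

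The next lemma is the triangle inequality applied to the vector of distances.

▶ **Lemma 5.** *Consider point–center pairs with total squared distance $C$. If one endpoint moves by at most $r$ in each of at most $N$ pairs, the new total is at most $(\sqrt C+r\sqrt N)^2$.*

▶ **Lemma 6** ([20]). *A mixed-integer linear program with $t$ integer variables can be solved in time $2^{t^{O(1)}}$ times a polynomial in its size.*

A *configuration* is a sequence $X=((c_1,h_1),\dots,(c_q,h_q))$ of centers and profiles. Its *tuple* is $(c_1,\dots,c_q)$ and its *total* is $h(X)=\sum_jh_j$. An *assignment* for $X$ consists of disjoint sets $\mathcal Q_j\subseteq\mathcal P$ with $h(\mathcal Q_j)=h_j$. We let $\operatorname{cost}(X)$ be the minimum of $\sum_j\Delta(\mathcal Q_j,c_j)$ over all assignments.

We write $X\circ Y$ for concatenation and $\operatorname{dist}(X,Y)$ for the least distance between a center of $X$ and a center of $Y$. This distance is infinite if $Y$ is empty. A configuration is *feasible* if it has an assignment that is a feasible solution.

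As in [5, 8], Lemma 6 finds the cheapest feasible solution with a given tuple. The $q\ell$ profile entries are the integer variables, and the assignment variables are continuous. Once the profiles are fixed, what remains is a flow problem with integral bounds, which has an integral optimum.

**Normalization.** Let $\operatorname{opt}$ be the optimal cost of a feasible instance in which some point must be clustered. It suffices to find a solution of cost at most $\operatorname{opt}+4\varepsilon$ under the assumptions
$$\operatorname{opt}\le1,\qquad\varepsilon\le1/4 .$$
Indeed, if $\operatorname{opt}>0$ and $x$ is the largest squared distance within an optimal cluster, then $x/2\le\operatorname{opt}\le nx$. One of $O(n^2\log n)$ scalings by powers of two therefore gives $1/4<\operatorname{opt}\le1$, and the ratio is $1+16\varepsilon$. For the case $\operatorname{opt}=0$, scale until distinct locations are at distance at least $2$. A solution of cost at most $1$ then has cost zero once its centers are moved to the centroids. We try all these scalings and keep the best result.

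**A rough solution.** We run a deterministic constant-factor approximation for unconstrained $k$-MeansOut [19, 17], with $\mathcal P$ as the candidate centers. It returns a set $\mathcal A$ of at most $k$ centers and a set $\mathcal O$ of at most $m$ outliers. Put $\bar p=p$ for $p\in\mathcal O$, and otherwise let $\bar p$ be the center of $\mathcal A$ nearest to $p$. For an absolute constant $\lambda$,
$$\sum_{p\in\mathcal P}\|p-\bar p\|^2\le\lambda. \tag{1}$$

## 3 The Pruning Algorithm

The input of this section's algorithm consists of a ball $B(a,K\rho)$ with $K\ge1$ and $\rho>0$, a list $\mathbb X$ of $q$-tuples of centers in this ball with $q\le k$, a polyhedron $\mathcal H$, a vector $b\in\mathbb N^\ell$, and $\delta\in(0,1)$. An *option* is a configuration with tuple in $\mathbb X$, profiles in $\mathcal H$, and total $b$. The algorithm selects a short sublist of $\mathbb X$. Define
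$$\eta=\frac{\delta}{1000},\qquad r=\eta\rho,\qquad R=\frac{K\rho}{\eta},\qquad s=\frac2{r^2},$$
$$\theta=\frac{\eta}{16kR^2},\qquad T=k+\Big\lceil\frac s\theta\Big\rceil+1,\qquad\sigma=\frac{\theta}{\ell T^2}.$$
The numbers $s,\theta,\sigma$ are reals and may be smaller than $1$. Let $\Gamma=2k\ell K/\delta$. The quantities $T$, $sR^2$, and $s/\sigma$ do not depend on $\rho$ and are at most $\Gamma^{O(1)}$.

**States.** The points of $\mathcal P$ outside $B(a,R)$ are called *remote* and form the set $\mathcal S_0$. A *state* consists of a set $\mathcal S$ with $\mathcal S_0\subseteq\mathcal S\subseteq\mathcal P$ and a sequence $\mathcal Z$ of *pivots* in $\mathbb R^d$.

The *label* of a location is the first pivot within distance $6r$ of it, or $\bot$ if there is none. The points of $\mathcal P\setminus\mathcal S$ with label $z\ne\bot$ form the *blob* $\mathcal B_z$, and we write $\mathcal B_z^i=\mathcal B_z\cap\mathcal P^i$. The points of $\mathcal P\setminus\mathcal S$ with label $\bot$ are *fresh*.

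A state also defines a pseudometric on centers,
$$\operatorname{dis}(c,c')=\sum_{p\in\mathcal S\setminus\mathcal S_0}\big|\,\|p-c\|^2-\|p-c'\|^2\,\big| .$$
Among the centers occurring in $\mathbb X$, greedily choose a maximal set with pairwise $\operatorname{dis}$ greater than $\eta/(2k)$, and attach every center to a nearest chosen one. This partitions the centers into *classes* of $\operatorname{dis}$-diameter at most $\eta/k$.

**Guesses and plans.** A *guess* specifies

- a class and a label for each $j\in[q]$;
- an integer $0\le g_{ji}\le(T+1)s/\sigma$ for each $j\in[q]$ and $i\in[\ell]$;
- a number $u_{zi}$ for each pivot $z$ and each $i\in[\ell]$, equal to $g\sigma$ or $|\mathcal B_z^i|-g\sigma$ for some integer $0\le g\le\lceil s/\sigma\rceil$.

A *plan* for the guess is an option $((c'_j,h'_j))_{j\in[q]}$ together with disjoint sets $\mathcal Q'_j\subseteq\mathcal P\setminus\mathcal S$ such that

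- each $c'_j$ has the specified class and label;
- $\lfloor(h'_{ji}-|\mathcal Q'_j\cap\mathcal P^i|)/\sigma\rfloor=g_{ji}$ for all $j$ and $i$;
- the sets $\mathcal Q'_j$ together contain at most $u_{zi}$ points of each $\mathcal B_z^i$.

The cost of the plan is $\sum_j\Delta(\mathcal Q'_j,c'_j)$. A plan thus leaves about $g_{ji}\sigma$ places for group $i$ vacant in cluster $j$. These will be filled from $\mathcal S$.

---

**Algorithm 1** Prune$(\mathbb X,\mathcal H,b,a,\rho,K,\delta)$.

Set $\mathbb X'\leftarrow\emptyset$, call Branch$(\mathcal S_0,\emptyset,1)$, and return $\mathbb X'$.

Branch$(\mathcal S,\mathcal Z,t)$ performs the following steps for each guess that has a plan of cost at most $2$.

1. Compute a cheapest plan and add its tuple to $\mathbb X'$.
2. Let $\mathcal N$ be the set of fresh points used by the plan that are farther than $r$ from all its centers.
3. Call $p\in\mathcal N$ *dense* if $|\mathcal N\cap B(p,2r)|>\theta$. Let $\mathcal Z'$ consist of the centers of the plan and a maximal set of dense points with pairwise distances greater than $4r$.
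4. If $t<T$, call Branch$(\mathcal S\cup\mathcal N,\mathcal Z\circ\mathcal Z',t+1)$.

---

▶ **Lemma 7.** *Algorithm 1 returns at most $2^{\Gamma^{O(1)}}$ tuples and runs in $2^{\Gamma^{O(1)}}|\mathbb X|L^{O(1)}$ time.*

**Proof.** A plan of cost at most $2$ has $|\mathcal N|\le2/r^2=s$. The balls of radius $2r$ around the chosen dense points are disjoint, so $|\mathcal Z'|\le k+s/\theta\le T$. Every state therefore satisfies
$$|\mathcal S\setminus\mathcal S_0|\le Ts,\qquad|\mathcal Z|\le T^2. \tag{2}$$

We now bound the number of classes. Translate so that $a=0$. Let $E$ be the matrix whose rows are the $M\le Ts$ points of $\mathcal S\setminus\mathcal S_0$. Its squared Frobenius norm is at most $MR^2$. Put $\xi=\eta/(14kTsR^2)$ and $w=\lceil\xi^{-2}\rceil$, and let $\Pi$ project onto the top $w$ right singular vectors of $E$ (all of them if there are fewer). The remaining singular values are at most $\sqrt MR\xi$. For $c,c'\in B(0,R)$, Cauchy–Schwarz gives
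$$\begin{aligned}\operatorname{dis}(c,c')&\le M\big|\|c\|^2-\|c'\|^2\big|+2\sqrt M\,\|E(c-c')\|\\&\le M\big|\|c\|^2-\|c'\|^2\big|+2MR\,\|\Pi(c-c')\|+4MR^2\xi .\end{aligned}$$
Divide $B(0,R)$ into $(O(1/\xi))^{w+1}$ cells, within each of which $\|c\|^2$ varies by at most $\xi R^2$ and $\Pi c$ varies by at most $\xi R$. A cell has $\operatorname{dis}$-diameter at most $7MR^2\xi\le\eta/(2k)$, so it contains at most one of the greedily chosen centers. Hence there are $2^{\Gamma^{O(1)}}$ classes.

With (2), this gives $2^{\Gamma^{O(1)}}$ guesses per state. The recursion has depth $T$, so the whole recursion tree has size $2^{\Gamma^{O(1)}}$.

To find a cheapest plan, try each tuple of $\mathbb X$ with the specified classes and labels, and apply Lemma 6 with the $h'_{ji}$ as integer variables. The vacancy and blob conditions can be written with integer bounds. For fixed profiles they then describe a flow that passes from the sets $\mathcal B_z^i$ and the fresh points, through individual points, to the pairs $(j,i)$. An integral optimum therefore exists and can be found in polynomial time. ◀

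### 3.1 An Overview of the Analysis

The following lemma is our main tool. The configuration $Y$ represents the rest of the solution and is unknown to the algorithm.

▶ **Lemma 8.** *Let $X$ be an option, and let $Y$ be a configuration of length at most $k$ with $\operatorname{cost}(X\circ Y)\le2$. Suppose that*

*(a) $\operatorname{dist}(X,Y)\ge\rho$, or*

*(b) $\|b\|_1\le\rho^{-2}$.*

*Then some option $X'$ with tuple in $\mathbb X'$ satisfies $\operatorname{cost}(X'\circ Y)\le\operatorname{cost}(X\circ Y)+\delta$. Under (a), it also satisfies $\operatorname{dist}(X',Y)\ge\eta\rho$.*

We follow the branch on which all guesses describe $X$. On $\mathcal S$, the option $X'$ takes over the points of $X$. In a blob, one of $X$ and $Y$ uses few points, so a rounded count ensures that $X'$ and $Y$ almost fit together. The fresh points used in different rounds are disjoint, which yields a round with few conflicts on fresh points. Finally, $X$ and $X'$ have exactly the same total, so the points released by $X$ suffice to repair every remaining shortage.

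### 3.2 Proof of Lemma 8

Write $X=((c_j,h_j))_{j\in[q]}$ and fix an optimal assignment $\varphi$ for $X\circ Y$. We call the points it uses *$X$-points* and *$Y$-points*.

**The correct guesses.** Consider any state reached by the algorithm. A blob $\mathcal B_z$ is *$X$-light* if (b) holds or if $z$ is at distance at least $\rho/2$ from all centers of $X$. Otherwise it is *$Y$-light*. In that case (a) holds, so $z$ is at distance at least $\rho/2$ from all centers of $Y$.

The *light points* are the $X$-points in $X$-light blobs and the $Y$-points in $Y$-light blobs. Under (b) there are at most $\rho^{-2}$ of them. Otherwise each is at distance at least $\rho/2-6r\ge\rho/4$ from its center. In both cases,
$$\#\{\text{light points}\}\le32/\rho^2\le s. \tag{3}$$

Let $x_{zi}$ and $y_{zi}$ count the $X$-points and $Y$-points of $\mathcal B_z^i$. Let $v_{ji}$ count the points of $\mathcal S\cap\mathcal P^i$ in the $j$-th cluster of $X$. Each remote $X$-point costs at least $r^2$, so (2) gives $v_{ji}\le(T+1)s$. The *correct guess* takes the class and label of each $c_j$, sets $g_{ji}=\lfloor v_{ji}/\sigma\rfloor$, and sets
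$$u_{zi}=\begin{cases}\sigma\lceil x_{zi}/\sigma\rceil&\text{if $\mathcal B_z$ is $X$-light,}\\|\mathcal B_z^i|-\sigma\lfloor y_{zi}/\sigma\rfloor&\text{if $\mathcal B_z$ is $Y$-light.}\end{cases}$$
By (3), this is a valid guess. The option $X$, with its clusters restricted to $\mathcal P\setminus\mathcal S$, is a plan for it. The plan chosen by the algorithm thus costs no more than $\varphi$ pays for the $X$-points outside $\mathcal S$. In particular, the correct guesses define a path of $T$ rounds in the recursion tree.

**A good round.** A fresh point used by a plan on this path either enters $\mathcal S$ or is within distance $r$ of a new pivot, so it is never fresh again. Call a round *bad* if

1. its plan uses more than $\theta$ fresh $Y$-points that are farther than $r$ from their centers under $\varphi$; or
2. some center of $Y$ is within distance $5r$ of a new pivot, but of no old pivot.

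At most $s$ of the $Y$-points are farther than $r$ from their centers, so at most $s/\theta$ rounds satisfy the first condition. At most $k$ rounds satisfy the second. Hence some round is not bad. Fix its state and plan, and let $X'=((c'_j,h'_j))_{j\in[q]}$ be the option of the plan.

▷ **Claim 9.** The plan uses at most $(k+1)\theta$ fresh $Y$-points. Under (a), $\operatorname{dist}(X',Y)\ge r$.

*Proof.* For the first statement, it suffices to show that the plan uses at most $\theta$ fresh points of $B(y,r)$ for each center $y$ of $Y$. Suppose it uses more. If one of them lies outside $\mathcal N$, then a center of $X'$ is within $2r$ of $y$. Otherwise all of them are dense, and by maximality a chosen dense point is within $5r$ of $y$. In either case a new pivot is within $5r$ of $y$. Since the round is not bad, so is an old pivot. Then $B(y,r)$ contains no fresh point, a contradiction.

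For the second statement, suppose $\|c'_j-y\|<r$. As $c'_j$ is a new pivot, an old pivot is within $5r$ of $y$, and thus within $6r$ of $c'_j$. The common label of $c'_j$ and $c_j$ is therefore not $\bot$. This gives $\|c_j-y\|\le13r<\rho$, contradicting (a). ◁

**An assignment for $X'\circ Y$.** Start with the sets of the plan and the clusters that $\varphi$ gives to $Y$. These may overlap. We make them disjoint and complete them in four steps.

*Step 1: fresh points.* Remove all fresh $Y$-points from the plan. By Claim 9, this creates at most $(k+1)\theta$ additional vacancies.

*Step 2: blobs.* Consider each $\mathcal B_z^i$.

- If the blob is $X$-light, remove points from the plan until it uses at most $x_{zi}$ points of $\mathcal B_z^i$. Since $x_{zi}+y_{zi}\le|\mathcal B_z^i|$, we can exchange the remaining ones for distinct points of $\mathcal B_z^i$ not used by $Y$.
- If the blob is $Y$-light, remove points from the plan until it uses at most $|\mathcal B_z^i|-y_{zi}$. Exchange the $Y$-points of $\mathcal B_z^i$ for distinct points of $\mathcal B_z^i$ not used by the plan.

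By the choice of $u_{zi}$, fewer than $\sigma$ points are removed for each pair $(z,i)$. By (2), at most $\ell T^2\sigma=\theta$ are removed in all. The number of exchanges is at most the number of light points, and each exchange is over a distance of at most $12r$. By (3) and Lemma 5, the cost increases by at most $2\sqrt2\cdot68\eta+(68\eta)^2\le200\eta$.

All sets are now disjoint. The clusters of $Y$ have their original profiles and retain all their points in $\mathcal S$. No $X$-point of $\mathcal S$ is in use.

*Step 3: points of $\mathcal S$.* Let $v'_{ji}\ge0$ be the number of vacancies for group $i$ that the plan originally left in cluster $j$. The correct guess ensures $|v'_{ji}-v_{ji}|<\sigma$. Give the $j$-th cluster of $X'$ exactly $\min\{v_{ji},v'_{ji}\}$ of the points of $\mathcal S\cap\mathcal P^i$ that belonged to the $j$-th cluster of $X$. The number of vacancies left is at most
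$$(k+1)\theta+\theta+k\ell\sigma\le4k\theta .$$

*Step 4: repair.* Since $h(X')=h(X)$, the assignment $\varphi$ uses exactly as many points of each group as $X'\circ Y$ requires. For each group, the points used by $\varphi$ and currently unassigned are therefore at least as numerous as the vacancies. Fill all vacancies with such points. Any remote point among them is an $X$-point, because $Y$ has kept its points in $\mathcal S$.

It remains to account for the points added in Steps 3 and 4.

- A non-remote point added in Step 3 changes its center from $c_j$ to $c'_j$. The total increase over $\varphi$ is at most $\sum_j\operatorname{dis}(c_j,c'_j)\le\eta$.
- A remote $X$-point added in either step changes from one center in $B(a,\eta R)$ to another. Its cost grows by a factor of at most $((1+\eta)/(1-\eta))^2\le1+5\eta$. The total increase is at most $10\eta$.
- A non-remote point added in Step 4 costs at most $4R^2$. These points cost at most $16k\theta R^2=\eta$ together.

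Thus $\operatorname{cost}(X'\circ Y)\le\operatorname{cost}(X\circ Y)+212\eta\le\operatorname{cost}(X\circ Y)+\delta$. Together with Claim 9, this proves Lemma 8. ◀

## 4 Applications

We apply Algorithm 1 twice: first under condition (b) to reduce the number of candidate centers, and then under condition (a) to reduce the number of their combinations.

### 4.1 A Small Set of Candidate Centers

We begin with a large candidate set obtained by standard methods.

▶ **Lemma 10.** *In $(k+m)^{O(1/\varepsilon)}(k/\varepsilon)^{O(k/\varepsilon)}L^{O(1)}$ time, one can compute a set $\mathcal C_0$ such that some feasible configuration with nonzero profiles and centers in $\mathcal C_0$ costs at most $\operatorname{opt}+\varepsilon$.*

**Proof.** Put $t=\lceil24(1+\lambda)/\varepsilon\rceil$ and $w=\lceil24k\lambda/\varepsilon\rceil$. Let $V$ be spanned by the top $w$ right singular vectors of the matrix with rows $p-\bar p$. By (1), the remaining squared singular values are at most $\lambda/w$.

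For each power of four $\nu$ with $1\le\nu\le n$, take a net of precision $\sqrt{\lambda/(4w\nu)}$ in the ball of radius $\sqrt{\lambda/\nu}$ around the origin of $V$. A grid with $w^{O(w)}$ points suffices. Let $\mathcal C_0$ contain every sum of a net point and a mean of $t$ elements of $\mathcal A\cup\mathcal O$, with repetitions allowed.

Consider a nonempty optimal cluster $\mathcal Q$. Write $\bar{\mathcal Q}$ for the multiset $\{\bar p:p\in\mathcal Q\}$, and put $\lambda_{\mathcal Q}=\sum_{p\in\mathcal Q}\|p-\bar p\|^2$. Then $\Delta(\bar{\mathcal Q})\le2\Delta(\mathcal Q)+2\lambda_{\mathcal Q}$. By Lemma 4, some mean of $t$ elements of $\bar{\mathcal Q}$ has squared distance at most $\Delta(\bar{\mathcal Q})/(t|\mathcal Q|)$ from $c(\bar{\mathcal Q})$.

The vector $c(\mathcal Q)-c(\bar{\mathcal Q})$ is the average of $|\mathcal Q|$ rows of the matrix. Its squared norm is at most $\lambda/|\mathcal Q|$, and its component orthogonal to $V$ has squared norm at most $\lambda/(w|\mathcal Q|)$. For $\nu\le|\mathcal Q|<4\nu$, its component in $V$ is within squared distance $\lambda/(w|\mathcal Q|)$ of a net point. Some $c\in\mathcal C_0$ therefore satisfies
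$$|\mathcal Q|\,\|c-c(\mathcal Q)\|^2\le\frac{6(\Delta(\mathcal Q)+\lambda_{\mathcal Q})}{t}+\frac{6\lambda}{w}.$$
The right-hand sides sum to at most $\varepsilon/2$ over all clusters, and Lemma 4 gives the claim. The remaining slack allows $V$ and the centers to be computed with polynomially many bits. ◀

We now shrink this set until its size is linear in $m$.

▶ **Lemma 11.** *In $2^{(k\ell/\varepsilon)^{O(1)}}m^{O(1/\varepsilon)}L^{O(1)}$ time, one can compute sets $\mathcal C(a)$ for $a\in\mathcal A\cup\mathcal O$, each of size at most $2^{(k\ell/\varepsilon)^{O(1)}}\log(2n)$, with the following property. Put*
$$\mathcal C=\bigcup_{a\in\mathcal A\cup\mathcal O}\mathcal C(a),\qquad\mathcal C^*=\bigcup_{a\in\mathcal A}\mathcal C(a).$$
*Some feasible configuration of cost at most $\operatorname{opt}+2\varepsilon$ has all its centers in $\mathcal C$, and each of its clusters with at least $2m$ points has its center in $\mathcal C^*$.*

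**Proof.** Put $\delta=\varepsilon/(2k)$ and $K=\lceil4\sqrt{2+\lambda}\,\rceil$. For each power of four $\nu$ with $1\le\nu<4n$, define
$$\rho=\nu^{-1/2},\qquad\mu=\lceil\delta^2\nu/(100K^2\ell)\rceil .$$
For each $b$ whose entries are multiples of $\mu$ in $[0,\nu]$, run Prune$(\mathcal C_0\cap B(a,K\rho),\mathbb R^\ell,b,a,\rho,K,\delta)$ with $q=1$. Let $\mathcal C(a)$ be the union of the outputs over all $\nu$ and $b$. There are at most $(100K^2\ell/\delta^2+1)^\ell$ vectors $b$ for each $\nu$, so Lemma 7 gives the bounds on size and time.

Start with the configuration of Lemma 10. We replace its centers one at a time, preserving all profiles and losing at most $2\delta$ per replacement.

Let $(c,h)$ be the next pair, and let $\mathcal Q$ be its cluster in an optimal assignment for the current configuration. Choose $\nu$ with $\nu/4<|\mathcal Q|\le\nu$. By (1) and averaging, some $p\in\mathcal Q$ satisfies
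$$\|p-c\|^2+\|p-\bar p\|^2\le2(2+\lambda)/|\mathcal Q| .$$
If $|\mathcal Q|\ge2m$, at least half of $\mathcal Q$ lies outside $\mathcal O$, and we can choose $p$ there. For $a=\bar p$ we obtain $\|c-a\|^2\le16(2+\lambda)/\nu$, so $c\in B(a,K\rho)$.

Round the entries of $h$ down to multiples of $\mu$ to obtain $b$. Let $X=((c,b))$, and let $Y$ consist of $(c,h-b)$ and all the other pairs. This splitting leaves the cost unchanged, and condition (b) holds. Lemma 8 replaces the center of $X$ by some $c'\in\mathcal C(a)\cap B(a,K\rho)$ at an additional cost of at most $\delta$.

Finally, move the center of $(c,h-b)$ to $c'$ and reunite the two pieces. This affects at most $\ell(\mu-1)\le\delta^2\nu/(100K^2)$ points, and $\|c-c'\|\le2K\nu^{-1/2}$. By Lemma 5, the cost increases by at most $2\sqrt2\,\delta/5+\delta^2/25\le\delta$. ◀

### 4.2 The Algorithm for Few Groups

Trying all tuples from $\mathcal C$ gives the factor $m^k$. To avoid it, we build the tuples by concatenation and prune after each step. In this subsection,
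$$\delta=\frac\varepsilon k,\qquad\eta=\frac\delta{1000},\qquad\rho_0=\frac{\varepsilon}{6k\sqrt{km}},\qquad K_0=k+1,\qquad K_{t+1}=\frac{2K_t}\eta+1 .$$

A tuple is *basic* if, for some $c\in\mathcal C$, all its entries lie in $\mathcal C^*\cup\{c\}$. For $\mathcal A'\subseteq\mathcal A$, let $\mathcal V(\mathcal A')=\{p\in\mathcal P\setminus\mathcal O:\bar p\in\mathcal A'\}$. Let $\mathcal T$ be the set of vectors $b\in\mathbb N^\ell$ such that, for some $\mathcal A'\subseteq\mathcal A$,
$$\|b-h(\mathcal V(\mathcal A'))\|_1\le2m+8(2+\lambda)(\eta^k\rho_0)^{-2}.$$
Then $|\mathcal T|\le(k/\varepsilon)^{O(k\ell)}m^\ell$. This set contains every total that we will need.

▶ **Lemma 12.** *If $X\circ Y$ is feasible, $\operatorname{cost}(X\circ Y)\le2$, and $\operatorname{dist}(X,Y)\ge\eta^k\rho_0$, then $h(X)\in\mathcal T$.*

**Proof.** Put $\rho=\eta^k\rho_0$ and fix an optimal assignment. Let $\mathcal Q$ be the set of points assigned to $X$. Let $\mathcal A'$ contain the members of $\mathcal A$ at distance less than $\rho/2$ from a center of $X$.

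Consider the symmetric difference of $\mathcal Q$ and $\mathcal V(\mathcal A')$. At most $2m$ of its points are unassigned or belong to $\mathcal O$. For each of its other points $p$, the distance from $\bar p$ to the center serving $p$ is at least $\rho/2$. By (1), the squares of these distances sum to at most $2(2+\lambda)$. There are thus at most $8(2+\lambda)/\rho^2$ such points. ◀

---

**Algorithm 2** The algorithm for few groups.

For $q=1,\dots,k$:

1. Initialize $\mathbb L_q$ with all basic $q$-tuples.
2. Let $\mathbb M$ contain all concatenations of a tuple in $\mathbb L_{q'}$ with a tuple in $\mathbb L_{q-q'}$, for $0<q'<q$.
3. For all distinct $a,a'\in\mathcal C$, all $0\le t<k$, and all $b\in\mathcal T$: put $\rho=\|a-a'\|$, let $\mathbb X$ contain the tuples of $\mathbb M$ lying in $B(a,K_t\rho)$, and add Prune$(\mathbb X,\mathcal H,b,a,\rho,K_t,\delta)$ to $\mathbb L_q$.

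Return the cheapest feasible solution whose tuple belongs to some $\mathbb L_q$.

---

▶ **Lemma 13.** *Algorithm 2 returns a feasible solution of cost at most $\operatorname{opt}+4\varepsilon$.*

**Proof.** Take the configuration of Lemma 11. Join two clusters if their centers are within distance $\rho_0$, and call the connected components *parts*. The centers of a part have diameter at most $k\rho_0$.

In each part, choose one center and move the centers of all its clusters with fewer than $2m$ points there. At most $2km$ points are affected in total. By Lemma 5 and the choice of $\rho_0$, the cost increases by at most $\varepsilon$. Each part now has a basic tuple and diameter at most $k\rho_0$, and distinct parts are more than $\rho_0$ apart.

We merge the parts while maintaining the following invariant after $t$ merges.

> $\tau(t)$: The parts together form a feasible configuration of cost at most $\operatorname{opt}+3\varepsilon+t\delta$, and the tuple of each part belongs to a list $\mathbb L_q$. If there are at least two parts and $\rho$ is the least distance between two of them, then $\rho\ge\eta^t\rho_0$ and every part has diameter at most $(K_t-1)\rho$.

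We have established $\tau(0)$. Suppose that $\tau(t)$ holds and at least two parts remain. Then $t<k$ and the cost is at most $2$. Let $X_1,X_2$ be two closest parts, with their distance $\rho$ attained by centers $a$ and $a'$. Put $X=X_1\circ X_2$, and let $Y$ consist of the other parts.

The centers of $X$ lie in $B(a,K_t\rho)$, and $\operatorname{dist}(X,Y)\ge\rho$. By Lemma 12, $b=h(X)$ belongs to $\mathcal T$. Hence $X$ is an option in the call made for $a,a',t,b$, and condition (a) holds. Replace $X_1$ and $X_2$ by the single part $X'$ given by Lemma 8.

The tuple of $X'$ is in a list, its profiles lie in $\mathcal H$, and its total is $b$. The configuration therefore stays feasible, and its cost increases by at most $\delta$. Every part has diameter at most $2K_t\rho$, and distinct parts are at distance at least $\eta\rho$. Since $K_{t+1}-1=2K_t/\eta$, this proves $\tau(t+1)$.

After fewer than $k$ merges a single part remains, and the last step of the algorithm examines its tuple. ◀

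**Proof (of Theorem 2).** Compute the sets of Lemma 11. Below, $f$ denotes a computable function of $k,\ell,\varepsilon$ that may change between occurrences. We use the bound $(\log(2n))^{O(k)}\le(2k)^{O(k)}n$.

If $k\le3\ell+6$, apply Lemma 6 to every tuple of at most $k$ centers from $\mathcal C$. This takes $2^{(k\ell/\varepsilon)^{O(1)}}m^kL^{O(1)}$ time and gives cost at most $\operatorname{opt}+2\varepsilon$.

Otherwise, run Algorithm 2. It makes at most $k^2|\mathcal C|^2|\mathcal T|\le fm^{\ell+2}\log^2(2n)$ calls to Algorithm 1. Each call returns at most $f$ tuples, because $K_t\le(k/\varepsilon)^{O(k)}$. There are at most $fm\log^{k+1}(2n)$ basic tuples. Every list thus has size at most $fm^{\ell+2}\log^{k+1}(2n)$, and $|\mathbb M|$ is at most $k$ times the square of this bound. By Lemma 7, the total time is $fm^{3\ell+6}L^{O(1)}$.

Lemma 13 and the normalization of Section 2, applied with $\varepsilon/16$, complete the proof. ◀

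## 5 Lower Bounds

We use three standard consequences of the hypotheses, obtained through linear-size reductions. For some constants $c_0,\gamma\in(0,1)$ and $D\in\mathbb N$, no bounded-error algorithm solves any of the following problems in $O(2^{c_0N})$ time.

- **(H1)** (ETH [15]) Decide a 1-in-3-SAT instance with $N$ clauses.
- **(H2)** (Gap-ETH [11, 22]) Given a formula with $N$ clauses of three literals, in which each variable occurs at most $D$ times, distinguish satisfiability from the case that every assignment violates at least $\gamma N$ clauses.
- **(H3)** (Gap-ETH, through [24, 2]) Given a graph with $N$ vertices and maximum degree at most $D$, and a number $\vartheta$, distinguish a maximum cut of at least $\vartheta$ from one of at most $\vartheta-\gamma N$.

Each reduction below has size and running time $2^{O(N/T)}N^{O(1)}$. Here $T$ is a fixed number proportional to $\min\{k,\ell\}$, $1/\varepsilon$, $k/\varepsilon$, or $1/\sqrt\varepsilon$, respectively. Theorem 3 then follows by taking $c$ small enough. Divisibility conditions on $N$ are met by padding. Unless stated otherwise, $\alpha_i=0$ and $\beta_i=1$.

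### 5.1 The Number of Clusters and Groups

Per-group budgets with unboundedly many groups are known to make $k$-center inapproximable [3]. The quantitative bound below uses the block encoding of Pătraşcu and Williams [25].

**Proof (of Theorem 3(i)).** Take an instance of (H1). Split its variables evenly into $k$ blocks and its clauses evenly into $t=\lfloor\ell/2\rfloor-1$ blocks. An *item* is an assignment to one variable block. An item of block $j$ has $t+1$ weights:

- $w_0=(k+1)^j$;
- for $i\in[t]$, the base-four digits of $w_i$ count the literals that the item makes true in the clauses of block $i$.

The targets are $b_0=\sum_{j\in[k]}(k+1)^j$ and, for $i\in[t]$, the number $b_i$ with digit $1$ for every clause of block $i$. A set of $k$ items meets the target $b_0$ exactly when it contains one item from each block. In that case no carries occur in the other sums. Hence $k$ items meet all targets if and only if they form a solution.

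Let $W=2^{O(N/t)}$ exceed all weights and targets. Give each item its own location on the line. For each $0\le i\le t$, place there $w_i$ points of a group $i^+$ and $W-w_i$ points of a group $i^-$. Choose the budgets so that at least $b_i$ points of $i^+$ and at least $kW-b_i$ points of $i^-$ must be clustered. If a group has too few points, reject. If $\ell$ is odd, duplicate a group.

A solution of cost zero uses at most $k$ locations. The two demands for $i$ sum to $kW$, so it must use exactly $k$ locations and meet both demands with equality. Thus $\operatorname{opt}=0$ if and only if the instance is satisfiable. The size is $2^{O(N/k+N/t)}N^{O(1)}$. ◀

### 5.2 The Accuracy

For the next two proofs, split the clauses of an instance of (H2) into $T$ equal blocks. A *local assignment* for block $j$ gives values in $\{\pm1\}$ to the variables of that block and satisfies its clauses. There are at most $2^{3N/T}$ of them, and we reject if a block has none. In a negative instance, any choice of one local assignment per block is inconsistent on at least $\gamma N/D$ variables.

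**Proof (of Theorem 3(ii)).** Let $T=\lfloor\gamma/(D\varepsilon)\rfloor$. Group $j$ contains the local assignments for block $j$, viewed as vectors with zeros at all other variables. Its budget requires at least one inlier. Additional inliers never reduce the cost, so an optimal solution chooses one vector $v_j$ per group. Its cost is
$$\sum_j\|v_j\|^2-\frac1T\Big\|\sum_jv_j\Big\|^2 .$$
The first term does not depend on the choice and is at most $3N$. A variable occurring in $t$ blocks contributes $t^2$ to the last squared norm if it is consistent, and at most $(t-2)^2\le t^2-4$ otherwise. The two cases are therefore separated by at least $4\gamma N/(DT)>3\varepsilon N$. ◀

The next reduction passes through maximum coverage. Strong lower bounds for that problem are due to Manurangsi [21], but a small gap suffices here.

**Proof (of Theorem 3(iii)).** Put $\kappa=\gamma/(12D)$, $t=\lfloor\kappa^2/(3\varepsilon)\rfloor$, $T=kt$, and $u=12N/T$. Order the occurrences of each variable cyclically, and write $o^-$ for the predecessor of $o$.

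The universe has elements $(o,1)$ and $(o,-1)$ for each occurrence $o$, and $u/2$ private elements for each block. Its size is $uT=12N$. A local assignment $\psi$ for block $j$ defines a set $S$ of size $u$. This set contains the private elements of block $j$, together with $(o,\psi(x))$ and $(o^-,-\psi(x))$ for each occurrence $o$ of a variable $x$ in that block. A satisfying assignment gives $T$ sets that partition the universe. We reject if some element lies in no set.

Create one group for each element, with a point at the standard basis vector $e_S$ for each set $S$ containing it. Require at least one inlier from each group. Add a special group of $k$ points at the origin, with budget zero and $\alpha=\beta=1/(ut+1)$.

Every nonempty cluster then has at least $ut+1$ points, and there are exactly $k(ut+1)$ inliers. Thus each element has exactly one inlier. Let $x_S\le u$ be the number of inliers at $e_S$, so that $\sum_Sx_S=uT$. Applying Lemma 4 at the origin to each cluster shows that the cost is at least
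$$uT-\frac1{ut+1}\sum_Sx_S^2 .$$
For a satisfiable formula, giving each cluster $t$ sets of the partition and one special point achieves cost $uT-u^2T/(ut+1)$.

Suppose that a negative instance has $\sum_Sx_S^2>(1-\kappa^2)u^2T$, or equivalently $\sum_Sx_S(u-x_S)<\kappa^2u^2T$. Call $S$ *heavy* if $x_S>(1-\kappa)u$. The other sets carry fewer than $\kappa uT=\gamma N/D$ inliers. Two sets of one block cover at most $3u/2$ elements, so each block has at most one heavy set.

Extend the heavy sets to one set per block. These sets miss fewer than $\gamma N/D$ elements. However, each inconsistent variable has an occurrence $o$ with some value $z$ at $o^-$ and the value $-z$ at $o$, and then $(o^-,-z)$ is missed. This is a contradiction.

The two cases are therefore separated by at least $\kappa^2u^2T/(ut+1)\ge\kappa^2uT/(2t)>\varepsilon uT$. ◀

### 5.3 The Unconstrained Problem

With one group we cannot force a choice from every block, and many similar points would form a cheap cluster. We use random sign vectors instead. An entropy bound forces the mean of any cheap cluster to be close to a scaled sign vector.

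**Proof (of Theorem 3(iv)).** Take an instance of (H3) with edge set $E$, and let $G$ be its signed edge–vertex incidence matrix. Then $\|Gx\|^2=4\operatorname{cut}(x)$ for $x\in\{\pm1\}^N$, and $\|Gy\|^2\le2D\|y\|^2$ for all $y$.

Fix an integer $t\ge2$ and assume that $2t$ divides $N$. Put $\tau=1/t$ and $\omega=Ct$, where $C$ is an integer constant with $C^2\ge12(2D+4D^2/\gamma)$. For $y\in[-1,1]$, define
$$I(y)=\tfrac{1+y}2\ln(1+y)+\tfrac{1-y}2\ln(1-y)=J(y^2),\qquad J(w)=\sum_{j\ge1}\frac{w^j}{2j(2j-1)} .$$

Let $s=N^2$, and draw $n=\lceil10s(N+1)e^{NI(\tau)}\rceil$ independent uniform vectors $z\in\{\pm1\}^N$. Map each to the point $(\omega z,Gz)$, and give it $4(|E|-\operatorname{cut}(z))$ private coordinates equal to $1$. All points then have squared norm $\Lambda=\omega^2N+4|E|$. Set $k=1$ and $m=n-s$. Since $I(\tau)\le\tau^2$, the instance has size $2^{O(N/t^2)}N^{O(1)}$.

If the sign vectors of $s$ points have mean $y$, their cost divided by $s$ is
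$$\Lambda-\Phi(y)-o(1),\qquad\text{where }\Phi(y)=\omega^2\|y\|^2+\|Gy\|^2. \tag{4}$$
The $o(1)$ term comes from the private coordinates and is at most $4|E|/s$.

**Case (1): some $x$ has $\operatorname{cut}(x)\ge\vartheta$.** A sample satisfies $\langle z,x\rangle=\tau N$ with probability at least $e^{-NI(\tau)}/(N+1)$. With probability $1-o(1)$, at least $s$ samples do. The first $s$ of them are independent with expectation $\tau x$, so their mean $y$ satisfies $\mathbb E\|y-\tau x\|^2\le N/s$. With probability $1-o(1)$ we thus have $\|y-\tau x\|\le1$, and
$$\Phi(y)\ge\tau^2(\omega^2N+4\vartheta)-o(N). \tag{5}$$

**Case (2): every cut has size at most $\vartheta-\gamma N$.** A fixed set of $s$ samples has mean $y$ with probability at most $\exp(-s\sum_vI(y_v))$. There are at most $n^s$ sets and $(s+1)^N$ possible means. Except with probability $(s+1)^Ne^{-s}=o(1)$, every mean therefore satisfies
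$$\sum_vI(y_v)\le\ln n+1=NI(\tau)+o(N).$$

Fix such a mean. Let $x\in\{\pm1\}^N$ be its sign vector, and put $\zeta=\|y-\tau x\|$. The function $J(w)-w^2/12$ is convex on $[0,1]$, so
$$I(y_v)\ge I(\tau)+J'(\tau^2)(y_v^2-\tau^2)+\tfrac1{12}(y_v^2-\tau^2)^2 .$$
We have $1/2\le J'(\tau^2)\le1$ and $(y_v^2-\tau^2)^2\ge\tau^2(|y_v|-\tau)^2$. Summing over $v$ gives
$$\|y\|^2\le\tau^2N-\tau^2\zeta^2/12+o(N).$$
Moreover,
$$\begin{aligned}\|Gy\|^2&\le\tau^2\|Gx\|^2+4D\tau\sqrt N\zeta+2D\zeta^2\\&\le4\tau^2\operatorname{cut}(x)+\gamma\tau^2N+(2D+4D^2/\gamma)\zeta^2 .\end{aligned}$$
As $\omega^2\tau^2=C^2$, the terms in $\zeta^2$ contribute at most zero to $\Phi(y)$. Hence
$$\Phi(y)\le\tau^2(\omega^2N+4\vartheta)-3\gamma\tau^2N+o(N). \tag{6}$$

By (4)–(6), the values of $\operatorname{opt}/s$ in the two cases are separated by at least $2\gamma N/t^2$ for large $N$. Both are at most $\Lambda=O(t^2N)$. The relative gap is $\Omega(t^{-4})$, which exceeds $\varepsilon$ for a suitable $T=t^2=\Theta(1/\sqrt\varepsilon)$. ◀

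## 6 Conclusions

Fair $k$-MeansOut admits an approximation scheme in which the exponent of $m$ is $O(\min\{k,\ell\}+1/\varepsilon)$, and both terms are necessary. The first pays for meeting the budgets exactly, and the second for locating a single center accurately.

Two questions remain open. First, our dynamic program loses separation at every merge, which makes $f$ doubly exponential in $k$. We do not know whether a singly exponential bound holds together with the factor $m^{O(\ell+1/\varepsilon)}$. Second, our matching lower bound in $1/\varepsilon$ uses a number of groups that grows with $1/\varepsilon$. For a fixed number of groups, we have only placed the exponent between $\Omega(1/\sqrt\varepsilon)$ and $O(1/\varepsilon)$.
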